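# Dimension-Free Sampling of Public Chance in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling is the standard way to handle chance in large sequential games, but the known guarantees for general games require a number of samples that is polynomial in the size of the game. We remove this dependence for public chance moves.

Consider a finite two-player zero-sum game with perfect recall, payoffs in $[0,1]$, and $R$ independent chance moves that both players observe. The distributions of these moves are available only through samples. The remaining rules are known and may involve arbitrary private information. If each player makes at most $H$ decisions among at most $A$ actions, then
$$O\big(R^2(H\log A+\log(1/p))/\epsilon^2\big)$$
samples of each public move yield an $\epsilon$-Nash equilibrium with probability $1-p$. The bound does not depend on the number of outcomes, private states or information sets, and it holds against an opponent who knows the samples. It is optimal for fixed $R$. No bound of this kind survives if one bit of the outcome is hidden from one player.

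The method calls an arbitrary equilibrium solver on subsampled games. Its analysis treats a play of the game as a communication protocol that is too short to solve set disjointness.

## 1 Introduction

Extensive-form games model strategic interaction with sequential moves, chance and private information. In the two-player zero-sum case, an equilibrium can be found by linear programming (von Stengel, 1996) or by regret minimization (Zinkevich et al., 2007). Both approaches read the whole game tree. Much of that tree often comes from *public* chance, such as community cards, dice, weather or prices, because every outcome starts a separate continuation. Outside recreational games, the distribution of these outcomes may also be known only through data.

The usual response is to sample. Monte-Carlo counterfactual regret minimization (MCCFR) does so inside each iteration (Lanctot et al., 2009), and the variant of Johanson et al. (2012) samples only the public moves. Farina, Kroer and Sandholm (2020) analyze such methods by separating the regret on the sampled losses from a martingale term. Against a comparator fixed in advance, their martingale term for chance sampling is of order $\sqrt{\log(1/p)/T}$ after $T$ samples, whatever the size of the game. This suggests asking whether the *whole* saddle-point gap can be bounded in the same way.

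Worst-case regret bounds cannot give such a result. Average regret is of order $\sqrt{\log|\mathcal V|/T}$, where $\mathcal V$ is the set of reduced pure strategies, and this is essentially tight (Fan, Kroer and Farina, 2024; Soleymani et al., 2026). The quantity $\log|\mathcal V|$ can be linear in the number of information sets. When all of the game must be learned from trajectories, a linear dependence on the number of sequences is necessary (Bai et al., 2022; Fiegel et al., 2023).

Smaller bounds are known for special cases. Sparse sampling is independent of the number of states when the state is observed (Kearns, Mansour and Ng, 2002; Kearns, Mansour and Singh, 2000). It works because a continuation is then summarized by one number. With private information, the value of a continuation depends on the earlier strategies of both players. Uniform convergence over earlier decisions costs a factor of their dimension, as in stochastic programming (Shapiro, 2006; Feldman, 2016). Becker and Sunberg (2025) sample hidden states, with a bound that still involves the number of joint policies. Peng and Rubinstein (2024) obtain iteration bounds independent of the number of types in one-shot Bayesian games.

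In this paper we answer the question for independent public chance moves in arbitrary zero-sum games with perfect recall. From $2K$ samples of each of $R$ such moves, we construct strategies whose saddle-point gap is
$$O\left(R\Delta\sqrt{\frac{\log M+\log(1/p)}{K}}\right)$$
with probability $1-p$. Here $\Delta$ is the payoff range, and $M\le A^H$ is the number of pure strategies needed to play every sequence at least once. To our knowledge, earlier sample bounds for general games are polynomial in the number of information sets or of action sequences, so the improvement is exponential. We also show that the *value* of a sampled game is accurate without the factor $R$, and we give lower bounds.

The construction is short. The samples are arranged in pairs. The player secretly chooses one sample from each pair and follows an equilibrium of the resulting game. When a real outcome arrives, the player plants it among the samples and redraws the secret choices, conditioned on the actions already taken.

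Several ingredients are borrowed:

- Averaging over subsamples is bagging (Breiman, 1996), whose stability was studied by Soloff, Barber and Willett (2024). Paired samples are used by Steinke and Zakynthinou (2020).
- Bounding overfitting by information is due to Russo and Zou (2016) and Xu and Raginsky (2017).
- Planting a challenge and continuing by rejection sampling comes from parallel repetition (Håstad et al., 2010; Chung and Pass, 2015).
- Proposition 2 adapts the lower bounds for set disjointness of Razborov (1992) and Bar-Yossef et al. (2004), with the conditioning of Braverman and Rao (2011).

Our contribution is to use these tools to bound exploitability, where the opponent chooses a strategy after seeing the samples.

## 2 Preliminaries

### 2.1 Zero-Sum Games with Public Draws

Let $G$ be a finite two-player zero-sum extensive-form game with perfect recall. Player 1 pays Player 2 an amount that lies in an interval of length $\Delta$. We write $u(x,y)$ for the expected payment under sequence-form strategies $x,y$, and $\operatorname{val}(G)$ for the value. The exploitabilities of the two strategies are
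$$e_1(x)=\max_y u(x,y)-\operatorname{val}(G),\qquad e_2(y)=\operatorname{val}(G)-\min_x u(x,y).$$
Their sum is the saddle-point gap $\xi(x,y)$.

**Public draws.** Some chance nodes are marked as *public draws*. We assume the following.

1. Every path from the root to a leaf contains exactly $R\ge1$ public draws. Plays that end early can be padded.
2. The outcome $c_r$ of the $r$-th draw has a distribution $\mu_r$ that does not depend on the history.
3. Both players observe the outcomes. That is, nodes in the same information set have the same list of outcomes above them.

The distributions $\mu_r$ are unknown, and everything else about $G$ is known. The other chance moves are unrestricted. The subtree that follows a draw may depend on its outcome in any way.

We write $v_r$ for the node at which a play makes its $r$-th draw, $v_0$ for the root, and $v_{R+1}$ for the leaf. *Stage* $r$ is the part of the play between $v_r$ and $v_{r+1}$.

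For a node $v$, let $x[v]$ and $y[v]$ be the weights of the two players' sequences leading to $v$. Let $q[v]$ be the product of the probabilities of the unmarked chance moves above $v$. For any strategies and any fixed outcomes $c_1,\dots,c_{r-1}$,
$$\sum_v q[v]\,x[v]\,y[v]=1, \tag{1}$$
where the sum is over the nodes of the $r$-th draw that are consistent with those outcomes.

**Covering strategies.** Fix an integer $M\ge2$ such that each player has a list of $M$ pure strategies that together play all of that player's sequences. The uniform mixture $w_i$ of Player $i$'s list satisfies
$$w_i[v]\ge 1/M\quad\text{for every node }v. \tag{2}$$
This is the property for which Farina, Kroer and Sandholm (2020) introduced their balanced strategy, with the number of sequences in place of $M$.

The number of sequences is always a valid choice of $M$, but much smaller choices often exist. If a player makes at most $H$ decisions, each among at most $A$ actions, then $A^H$ strategies suffice. For each string in $[A]^H$, let the $h$-th letter name the action at the player's $h$-th decision. This bound does not count observations.

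### 2.2 Sampled Games

Let $S=(S_{r,j})$ be an $R\times K$ array of outcomes. In the *sampled game* $G_S$, the $r$-th draw shows both players a uniform index $J_r\in[K]$, and play continues with outcome $S_{r,J_r}$. We write $\mu^{\otimes}$ for the law of an array with independent entries $S_{r,j}\sim\mu_r$.

An *$\eta$-accurate solver* maps each $S$ to a pair of strategies, each with exploitability at most $\eta$ in $G_S$. Player 1's strategy is denoted $X_S$. We write $X_S[v,J]$ for its weight on the copy of node $v$ reached through the indices $J$. This weight depends only on Player 1's sequence $\sigma$ at $v$ and on the indices drawn above $v$, so we also write $X_S[\sigma,J]$.

### 2.3 Relative Entropy

Logarithms are natural. For random variables $U,V$, let
$$D(U\mid V\,\|\,\nu)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid V)\,\|\,\nu\big),$$
where $\nu$ may depend on $V$. We use the chain rule and the following standard facts (Cover and Thomas, 2006; Tsybakov, 2009).

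- **(D1)** For a fixed reference, conditioning on more variables cannot decrease $D$.
- **(D2)** $\sum_{j=1}^K D(U_j\mid V\|\nu)\le D(U_1,\dots,U_K\mid V\|\nu^K)$.
- **(D3)** For constant $\nu$ and any law $Q$, we have $D(U\mid V\|\nu)\le \mathrm{KL}(\mathrm{law}(U,V)\|\nu\otimes Q)$.
- **(D4)** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$, and $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{\mathrm{KL}(P\|Q)}$.

## 3 Guarantees when Public Draws are Sampled

This section presents two tools. Both rest on one observation: a strategy can encode the whole sample, but a single play reveals little of it. The proofs are in Appendix A.

### 3.1 The Value of the Sampled Game

A player in $G_S$ can adapt early actions to the outcomes listed for later draws. The actions that the player takes in one play carry at most $\log M$ units of information about $S$. This budget is shared among all $RK$ entries, and the play uses only one entry from each row. The resulting error does not grow with $R$.

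**Proposition 1.** *Let $p\in(0,1)$, and let $S$ have density at most $1/p$ with respect to $\mu^\otimes$. Then*
$$\big|\mathbb E\operatorname{val}(G_S)-\operatorname{val}(G)\big|\le\Delta\sqrt{\frac{\log(M/p)}{2K}}.$$
*Consequently, if $S\sim\mu^\otimes$, the same quantity bounds $|\operatorname{val}(G_S)-\operatorname{val}(G)|$ with probability at least $1-2p$.*

This is the bound that Hoeffding's inequality gives for a single decision among $M$ actions. It does not say that an equilibrium of $G_S$ plays well in $G$. Section 5 shows that it can play badly.

### 3.2 Replacing One Sample

The second tool does not mention games. Let $\mu$ be a distribution on a finite set. Under a base law $\mathbb P_0$, draw $a_1,a_1',\dots,a_K,a_K',c$ independently from $\mu$, and draw an independent uniform $J\in[K]$. Define

- the list $\mathbf a=(a_1,\dots,a_K)$;
- the list $\mathbf z$ of unordered pairs $z_j=\{a_j,a_j'\}$;
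- the list $\mathbf a^*$ obtained from $\mathbf a$ by replacing $a_J$ with $c$.

Suppose one party holds $\mathbf a$ or $\mathbf a^*$, and another holds $\mathbf z$. To tell the two cases apart, they must detect that one entry lies outside its pair. This is a form of set disjointness. The probability of any transcript $s$ of their conversation is a product of one factor for each party, and we use only this product structure.

**Proposition 2.** *Let $f_s,g_s$ be nonnegative functions indexed by a finite set. Suppose that*
$$f_s(\mathbf a)\,g_s(\mathbf z)\qquad\text{and}\qquad f_s(\mathbf a^*)\,g_s(\mathbf z)$$
*are both probability densities with respect to $\mathbb P_0$ times counting measure in $s$. Call the resulting laws $\mathbb P$ and $\mathbb P^*$. Suppose that $D(\mathbf a,\mathbf a'\mid s\,\|\,\mu^{2K})\le L$ under $\mathbb P$. Then each of the following pairs of laws is within total variation distance $6\sqrt{L/K}$:*

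1. *$(s,\mathbf z,c)$ under $\mathbb P$, and $(s,\mathbf z,c)$ under $\mathbb P^*$;*
2. *$(s,\mathbf a,J)$ under $\mathbb P$, and $(s,\mathbf a^*,J)$ under $\mathbb P^*$.*

## 4 Equilibrium Finding by Resampling

Take $2K$ independent samples from each $\mu_r$ and group them into unordered pairs $Z_{r,1},\dots,Z_{r,K}$. We call the array $Z$ the *pool*. No other samples are used.

Player 1 runs Algorithm 1 in every stage $r=0,\dots,R$. The computation can wait until the player's first decision in that stage, when all its inputs are known.

> **Algorithm 1: Play in stage $r$**
>
> **Input:** the pool $Z$; the real outcomes $c_1,\dots,c_r$; Player 1's sequence $\sigma$ at the start of the stage.
>
> Repeat the following at most $MK$ times, with fresh randomness.
>
> 1. For all $i\le R$ and $j\le K$, choose $S_{i,j}$ uniformly from the pair $Z_{i,j}$.
> 2. For each $i\le r$, choose $J_i$ uniformly from $[K]$ and overwrite $S_{i,J_i}$ with $c_i$.
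> 3. Call the solver to obtain $X_S$.
> 4. With probability $X_S[\sigma,J]$, accept: stop repeating, and play this stage as $X_S$ does after the indices $J_1,\dots,J_r$.
>
> If no trial is accepted, play uniformly at random in this stage.

For a fixed pool, this procedure is a mixed strategy in $G$. We denote its sequence form by $\hat x_Z$. The symmetric procedure gives Player 2's strategy $\hat y_Z$. An opponent may know the pool and the solver. As with any mixed strategy, only the coin flips made during play are private.

To analyze $\hat x_Z$, let $Y_Z$ be a best response to it. We compare the real play with an imaginary play in which all real outcomes are planted in $S$ from the start. Part 1 of Proposition 2 shows that these two plays are close. Part 2 shows that the imaginary play is also close to a legal play of $G_S$, in which Player 2 does the resampling. In that play the solver's guarantee applies, and Proposition 1 relates it to $\operatorname{val}(G)$. This gives our main result, proved in Appendix A.3.

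**Theorem 1.** *Let $G$ satisfy the assumptions of Section 2.1, and let the solver be $\eta$-accurate. For every $K\ge1$ and $p\in(0,1/2)$, with probability at least $1-2p$ over the pool,*
$$\xi(\hat x_Z,\hat y_Z)\le2\eta+28R\Delta\sqrt{\frac{\log(M^2/p)}{K}}.$$

Taking $\eta=\epsilon/4$ and $M=A^H$, a gap of $\epsilon$ is reached with
$$O\big(R^2\Delta^2(H\log A+\log(1/p))/\epsilon^2\big)$$
samples of each draw.

**Remark (cost).** A player makes at most $1+RMK$ solver calls in one play. If at most $N$ nodes of $G$ are consistent with any one list of outcomes, each call is on a game with at most $NK^R$ nodes. The outcome sets are never enumerated.

**Remark (randomized solvers).** The solver may be MCCFR or any other randomized method, provided each call uses fresh randomness. The probability of accepting and then playing a given sequence is linear in the solver's output. Algorithm 1 therefore behaves as it would with the mean output. By convexity, it suffices that $\eta$ bounds the expected exploitability.

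**Remark (cards).** Community cards are not independent of private cards, but a reduction removes this dependence. Deal all cards with replacement, including those after a fold, and pay zero whenever a card repeats. This multiplies every expected payoff by the probability that all cards are distinct. For heads-up hold'em that probability is about $0.48$, and $R=3$.

## 5 Lower Bounds

We examine the rate, the assumption that draws are public, and the need to do more than solve one sampled game. All games in this section have payoffs in $[0,1]$ and one draw. They are described and analyzed in Appendix B.

First, the sample bound of Theorem 1 is optimal up to a constant factor when $R$ is fixed.

**Proposition 3.** *For every $M\ge2$ there is a game with one public draw and covering parameter $M$ with the following property. For $\epsilon\le1/12$ and $p\le1/4$, any method that achieves $e_1\le\epsilon$ with probability $1-p$ for every law of the draw needs $\Omega(\log(M/p)/\epsilon^2)$ samples.*

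Second, the draw must be observed by both players. If one of them misses a single bit, then even the fully informed player needs many samples.

**Proposition 4.** *For every $n$ there is a game with $M=2$ and a draw in $[n]\times\{0,1\}$, observed by Player 1 in full and by Player 2 except for its last bit, with the following property. For either player and any method that uses at most $n/2$ samples, some law of the draw gives expected exploitability at least $1/16$.*

Third, an exact equilibrium of the sampled game can overfit, however large the sample is compared with $\log M$. In particular, Theorem 1 does not follow from uniform convergence over strategies.

**Proposition 5.** *For every $K$ there is a game with one public draw and $M=2$, in which Player 1 moves only before the draw, with the following property. For every sample $S$ of size $K$, some optimal strategy of Player 1 in $G_S$ has exploitability at least $1/4$ in $G$.*

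## 6 Conclusion

For a fixed number of independent public draws, finding an equilibrium takes the same order of samples as choosing the best of $M$ actions. Private information does not increase this number, and neither does an opponent who has seen the data.

Two questions remain. The factor $R$ is absent from Proposition 1, and we do not know whether Theorem 1 needs it. Also, Algorithm 1 saves samples at the price of many solver calls, and we make no claim that it is competitive in running time on current benchmarks. It would be useful to obtain the same sample bound with a number of calls that is polylogarithmic in $M$.

## A Proofs

### A.1 The Value of the Sampled Game

*Proof of Proposition 1.* By symmetry between the players, it suffices to bound $\operatorname{val}(G)-\mathbb E\operatorname{val}(G_S)$ from above. In this proof, let $X_S$ be exactly optimal in $G_S$. Let $J$ be uniform on $[K]^R$ and independent of $S$.

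**A strategy for $G$.** For a node $v$ of $G$, define
$$\pi[v]=\mathbb E\big[\mathbf 1\{\text{the outcomes above }v\text{ agree with }S_{1,J_1},S_{2,J_2},\dots\}\;X_S[v,J]\big].$$
This depends only on the outcomes above $v$ and on Player 1's sequence at $v$. At a node of Player 1, the weights of the children sum to $\pi[v]$. The ratios of child weight to parent weight therefore define a behavioral strategy $x$ in $G$, which we complete arbitrarily where $\pi[v]=0$. Let $y$ be a pure best response to $x$.

Consider the experiment that draws $S$ and plays $X_S$ against $y$ in $G_S$, where $y$ ignores the indices. Its expected payment is at most $\mathbb E\operatorname{val}(G_S)$. It reaches a copy of $v$ with probability $q[v]y[v]\pi[v]$. Hence, given the current node of $G$, its next step has the same law as under $(x,y)$ in $G$, except at public draws.

Let $\kappa$ be the relative entropy of the experiment's leaf distribution with respect to that of $(x,y)$ in $G$. The chain rule gives
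$$\kappa=\sum_{r=1}^R D(c_r\mid v_r\,\|\,\mu_r),$$
with all divergences computed in the experiment.

**One draw.** The index $J_r$ is independent of $(S,v_r)$. Writing $S_r$ for the $r$-th row, (D1) and (D2) give
$$D(c_r\mid v_r\|\mu_r)\le\frac1K\sum_{j=1}^K D(S_{r,j}\mid v_r\|\mu_r)\le\frac1K D(S_r\mid v_r\|\mu_r^K).$$

**Summing over draws.** Sample in advance one move at every unmarked chance node of $G$, and call the result $\omega$. Let $m\in[M]$ be the index of the first covering strategy that plays Player 1's final sequence.

The node $v_r$ is determined by $(S_{<r},J,\omega,m)$, since it can be recovered by playing the $m$-th covering strategy against $y$. By (D1) and the chain rule,
$$K\kappa\le\sum_{r=1}^R D(S_r\mid S_{<r},J,\omega,m\,\|\,\mu_r^K)=D(S\mid J,\omega,m\,\|\,\mu^\otimes).$$

Apply (D3) with $Q$ equal to the law of $(J,\omega)$ times the uniform law on $[M]$. Since $(J,\omega)$ is independent of $S$, the density ratio is at most $M/p$. Thus $\kappa\le\log(M/p)/K$, and (D4) gives
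$$\operatorname{val}(G)\le u(x,y)\le\mathbb E\operatorname{val}(G_S)+\Delta\sqrt{\frac{\log(M/p)}{2K}}.$$

**The tail bound.** Suppose that under $\mu^\otimes$, the value $\operatorname{val}(G_S)$ exceeds $\operatorname{val}(G)$ by more than the stated amount with probability greater than $p$. Conditioning on this event gives a law of density less than $1/p$, which contradicts the first claim. The lower tail is handled in the same way. ∎

### A.2 Replacing One Sample

*Proof of Proposition 2.* Put $\gamma=\sqrt{L/K}$ and $\Gamma=(J,\mathbf a_{<J},\mathbf z_{>J})$. Abbreviate $a=a_J$ and $a'=a_J'$. Define nonnegative functions $\alpha,\beta$, which also depend on $(s,\Gamma)$, by
$$\alpha(t)^2=\mathbb E_0[f_s(\mathbf a)\mid\Gamma,\ a_J=t],\qquad \beta(t,t')^2=\mathbb E_0[g_s(\mathbf z)\mid\Gamma,\ z_J=\{t,t'\}].$$
The function $\beta$ is symmetric.

Given $(\Gamma,a,a',c)$, the only unknown argument of $f_s$ is $\mathbf a_{>J}$, and the only unknown argument of $g_s$ is $\mathbf z_{<J}$. Under $\mathbb P_0$ these two are conditionally independent, and their conditional laws depend only on $\Gamma$. Define
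$$F_1=\alpha(a)\beta(a,a'),\qquad F_2=\alpha(a)\beta(a,c),$$
$$F_3=\alpha(c)\beta(a,c),\qquad F_*=\alpha(c)\beta(a,a').$$
Then $(s,\Gamma,a,a',c)$ has density $F_1^2$ under $\mathbb P$ and density $F_*^2$ under $\mathbb P^*$.

All norms below are in $L^2$ of $\mathbb P_0$ times counting measure. We have $\|F_1\|=\|F_*\|=1$. The variables $a,a',c$ are exchangeable under $\mathbb P_0$ and independent of $\Gamma$, so $\|F_2\|=\|F_3\|=1$ as well.

**Comparing $F_1$ and $F_2$.** Under $\mathbb P$, the index $J$ is uniform and independent of $(s,\mathbf a,\mathbf a')$. The chain rule and (D1) give
$$L\ge\sum_j D(a_j'\mid s,\mathbf a,\mathbf a'_{>j}\|\mu)\ge\sum_j D(a_j'\mid s,\mathbf a_{\le j},\mathbf z_{>j}\|\mu)=K\,D(a'\mid s,\Gamma,a\|\mu).$$
Let $Q$ be the density obtained from $F_1^2$ by redrawing $a'$ from $\mu$. The display says that $\mathrm{KL}(F_1^2\|Q)\le\gamma^2$, so $\|F_1-\sqrt Q\|\le\gamma$ by (D4).

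The density $Q$ depends on neither $a'$ nor $c$. Exchanging these two variables gives $\|F_2-\sqrt Q\|\le\gamma$. Hence
$$\|F_1-F_2\|\le2\gamma. \tag{3}$$

**Comparing $F_2$ and $F_3$.** Let $U_j$ be the uniform law on the pair $z_j$. In the same way,
$$L\ge\sum_j D(a_j\mid s,\mathbf z,\mathbf a_{<j}\|U_j)\ge\sum_j D(a_j\mid s,\mathbf z_{\ge j},\mathbf a_{<j}\|U_j)=K\,D(a\mid s,\Gamma,z_J\|U_J).$$
Let $Q'$ be the density obtained from $F_1^2$ by putting $a,a'$ in uniformly random order. Then $\|F_1-\sqrt{Q'}\|\le\gamma$. Since $Q'$ is symmetric in $a,a'$, it follows that
$$\|\alpha(a)\beta(a,a')-\alpha(a')\beta(a,a')\|\le2\gamma.$$
Renaming $a'$ as $c$ gives
$$\|F_2-F_3\|\le2\gamma. \tag{4}$$

**Cut and paste.** The identity $F_*F_2=F_1F_3$ holds pointwise. All four functions have norm one, so
$$\|F_*-F_2\|=\|F_1-F_3\|\le4\gamma.$$
Together with (3) and (4), this gives $\|F_*-F_1\|\le6\gamma$ and $\|F_*-F_3\|\le6\gamma$. By (D4), the corresponding total variation distances are at most $6\gamma$.

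**Restoring the remaining coordinates.** For part 1, adjoin $\mathbf z_{<J}$ to the variables. The densities under $\mathbb P$ and $\mathbb P^*$ become $\alpha(a)^2g_s(\mathbf z)$ and $\alpha(c)^2g_s(\mathbf z)$. Integrating their absolute difference over $\mathbf z_{<J}$ gives exactly $|F_1^2-F_*^2|$. Their distance is thus at most $6\gamma$, and part 1 follows by taking marginals.

For part 2, adjoin $\mathbf a_{>J}$ instead, and compare the densities
$$f_s(\mathbf a^*)\beta(a,a')^2\qquad\text{and}\qquad f_s(\mathbf a^*)\beta(a,c)^2.$$
Integrating their absolute difference over $\mathbf a_{>J}$ gives $|F_*^2-F_3^2|$, so their distance is at most $6\gamma$. Under the first density, $(s,\mathbf a^*,J)$ has its law under $\mathbb P^*$. Under the second, it has the law of $(s,\mathbf a,J)$ under $\mathbb P$, as one sees by renaming $(c,a)$ as $(a,a')$. ∎

### A.3 Equilibrium Finding by Resampling

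*Proof of Theorem 1.* Put $L=\log(M^2/p)$ and $\gamma=\sqrt{L/K}$. Let $E$ be the set of pools with
$$e_1(\hat x_Z)>\eta+14R\Delta\gamma.$$
We show that $\Pr[Z\in E]\le p$. The symmetric statement for Player 2 and a union bound then prove the theorem.

Suppose instead that $\Pr[Z\in E]>p$. For each pool, fix a best response $Y_Z$ to $\hat x_Z$ in $G$.

**Step 1: Hybrid experiments.** For $r=0,\dots,R$, define the experiment $\mathbb H_r$ as follows.

- Draw two independent arrays $(a_{i,j})$ and $(a'_{i,j})$ from $\mu^\otimes$. Set $Z_{i,j}=\{a_{i,j},a'_{i,j}\}$, and condition on $Z\in E$.
- For each $i\le r$, independently draw $c_i\sim\mu_i$ and a uniform index $J_i$.
- Form $S$ from $(a_{i,j})$ by overwriting entry $(i,J_i)$ with $c_i$ for each $i\le r$.
- Play up to $v_{r+1}$, with the public outcomes fixed to $c_1,\dots,c_r$. Player 1 follows $X_S$ along the indices $J$, and Player 2 follows $Y_Z$.

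Given $Z$ and $c_1,\dots,c_r$, the pair $(S,J)$ is distributed as one trial of Algorithm 1 in stage $r$. This holds despite the conditioning, because $E$ depends only on the unordered pairs.

**Step 2: Neighboring hybrids are close.** Fix $r\ge1$. Extend $\mathbb H_{r-1}$ by an independent $c_r\sim\mu_r$ and an independent uniform $J_r$. We claim that each of
$$(Z,v_r,c_r)\qquad\text{and}\qquad(S,J_{\le r},v_r) \tag{5}$$
has laws under $\mathbb H_{r-1}$ and $\mathbb H_r$ that are within total variation distance $6\gamma$.

We apply Proposition 2 to row $r$, with $c=c_r$ and with $J_r$ as the replaced index. Let $W$ consist of all other rows of the two arrays, together with $c_{<r}$ and $J_{<r}$. Let $P_W$ be its law before conditioning on $E$. Take $s=(W,v)$, where $v$ is a node of the $r$-th draw consistent with $c_{<r}$, and set
$$f_s(\mathbf a)=P_W(W)\,q[v]\,X_S[v,J_{<r}],\qquad g_s(\mathbf z)=\frac{\mathbf 1\{Z\in E\}}{\Pr[Z\in E]}\,Y_Z[v].$$
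In these formulas, row $r$ of $S$ is $\mathbf a$, row $r$ of $Z$ is $\mathbf z$, and all other rows are determined by $W$.

The law $\mathbb P$ of Proposition 2 is then the extended $\mathbb H_{r-1}$. The law $\mathbb P^*$ is $\mathbb H_r$ stopped at $v_r$. In particular, both are probability laws.

It remains to check the divergence condition. By (1),
$$Q(W,v)=P_W(W)\,q[v]\,w_1[v]\,w_2[v]$$
is a probability law. By (2), $f_sg_s/Q(s)\le M^2/p$. Fact (D3) now bounds the divergence by $L$, and the two parts of Proposition 2 give the claim.

**Step 3: The real play is close to $\mathbb H_R$.** Draw $Z$ conditioned on $E$, and play $\hat x_Z$ against $Y_Z$ in $G$. Let $d_r$ be the total variation distance between the law of $(Z,v_{r+1})$ in this play and its law under $\mathbb H_r$. In stage 0 the first trial is always accepted, so $d_0=0$.

Let $r\ge1$. By (5), the real law of $(Z,v_r,c_r)$ is within $d_{r-1}+6\gamma$ of its law under $\mathbb H_r$.

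Condition on these variables in $\mathbb H_r$. The conditional law of $(S,J)$ is the law of one trial, reweighted by $X_S[v_r,J]$, because the factors $q[v_r]$ and $Y_Z[v_r]$ do not involve $(S,J)$. This is exactly the law of an accepted trial of Algorithm 1. The two conditional laws of $v_{r+1}$ therefore differ by at most the probability that all trials fail.

Fix $Z$ and $c_1,\dots,c_r$, and let $\theta_v$ be the acceptance probability of one trial at node $v$. Under $\mathbb H_r$, the probability that $v_r=v$ is $q[v]Y_Z[v]\theta_v$. The failure probability, averaged under this law, is
$$\sum_v q[v]Y_Z[v]\,\theta_v(1-\theta_v)^{MK}\le\frac1{MK}\sum_v q[v]Y_Z[v]\le\frac1K\sum_v q[v]w_1[v]Y_Z[v]=\frac1K.$$
Here we used $\theta(1-\theta)^n\le1/n$, then (2), then (1). Hence $d_r\le d_{r-1}+6\gamma+1/K$, and
$$d_R\le R(6\gamma+1/K). \tag{6}$$

**Step 4: A play of the sampled game is close to $\mathbb H_R$.** We construct a strategy for Player 2 in each $G_S$. Under $\mathbb H_r$, the conditional law of the pool given $(S,J_{\le r},v_r)$ is proportional to
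$$\mathbb H_r(Z\mid S,J_{\le r})\,Y_Z[v_r],$$
because the factors $q[v_r]$ and $X_S[v_r,J]$ do not involve $Z$. This law depends on $v_r$ only through Player 2's own sequence.

The following is therefore a legal strategy in $G_S$. At the start of stage $r$, draw a pool from this law, and follow the corresponding $Y_Z$ for that stage. If the law is undefined, play arbitrarily.

Draw $S$ from its marginal under $\mathbb H_0$, and play $X_S$ against this strategy in $G_S$. Let $d'_r$ be the distance between the law of $(S,J_{\le r},v_{r+1})$ in this play and its law under $\mathbb H_r$. Then $d_0'=0$.

For $r\ge1$, the index $J_r$ in this play is fresh and uniform. By (5), the law of $(S,J_{\le r},v_r)$ is within $d'_{r-1}+6\gamma$ of its law under $\mathbb H_r$. In both experiments the $r$-th outcome is $S_{r,J_r}$. By construction, the conditional laws of $v_{r+1}$ agree on the support of $\mathbb H_r$. Hence
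$$d_R'\le6R\gamma. \tag{7}$$

**Step 5: Conclusion.** The expected payment in the play of Step 4 is at most $\mathbb E\operatorname{val}(G_S)+\eta$. Under $\mathbb H_0$, the array $S$ has density at most $1/p$ with respect to $\mu^\otimes$. Proposition 1 therefore gives $\mathbb E\operatorname{val}(G_S)\le\operatorname{val}(G)+\Delta\gamma$.

Combining this with (6) and (7),
$$\mathbb E[e_1(\hat x_Z)\mid Z\in E]\le\eta+\Delta\big(\gamma+12R\gamma+R/K\big)\le\eta+14R\Delta\gamma.$$
The last step uses $L>1$, which implies $1/K\le\gamma$. This contradicts the definition of $E$. ∎

## B Game Instances Used in the Lower Bounds

*Proof of Proposition 3.* Player 1 chooses $i\in[M]$. A vector $c\in\{0,1\}^M$ is then drawn, and Player 1 pays its $i$-th coordinate.

Under the law $\nu_0$, the coordinates are independent fair bits. Under $\nu_i$, the mean of coordinate $i$ is lowered to $1/2-3\epsilon$. Any two of these laws have relative entropy at most $C\epsilon^2$, for an absolute constant $C$.

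Let $E_i$ be the event that the output puts weight at least $2/3$ on action $i$. These events are disjoint. A correct method that uses $T$ samples makes $E_i$ occur with probability at least $1-p$ under $\nu_i$.

Some $E_i$ has probability at most $1/M$ under $\nu_0$. Data processing, applied to $\nu_i$ and $\nu_0$, gives
$$CT\epsilon^2\ge(1-p)\log M-\log2.$$
Applied to $\nu_1$ and $\nu_2$ with the event $E_1$, it gives
$$CT\epsilon^2\ge(1-2p)\log\frac{1-p}{p}.$$
For $p\le1/4$, the two bounds together imply $T=\Omega(\log(M/p)/\epsilon^2)$. ∎

*Proof of Proposition 4.* The draw is $(i,t)$, where $i$ is uniform on $[n]$ and $t$ is a bit with mean $b_i$. Player 1 sees $(i,t)$, and Player 2 sees $i$. Player 1 either quits and pays $3/4$, or lets Player 2 guess $t$. A correct guess earns $1$ and a wrong guess earns $0$.

The game splits into one part for each $i$, and exploitability is the average over the parts. A part has value $1/2$ if $b_i=1/2$, and value $3/4$ if $b_i\in\{0,1\}$.

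Choose the $b_i$ independently, equal to $0,1/2,1$ with probabilities $1/4,1/2,1/4$. Condition on the samples and on the method's output. At least half of the indices $i$ do not appear in the samples, and for these $b_i$ still has its prior law. Fix such an index.

Suppose Player 1 stays in with probability $s_t$ after seeing bit $t$, and put $s=(s_0+s_1)/2$. If $b_i=1/2$, the exploitability in this part is at least $(1-s)/4$. If $b_i=t\in\{0,1\}$, it is $s_t/4$. Its expectation is at least $(1-s)/8+s/8=1/8$.

Suppose Player 2 guesses $1$ with probability $g$. Player 1 can hold the payment to at most $g$ when $b_i=1$, and to at most $1-g$ when $b_i=0$. The expected exploitability in this part is at least
$$\tfrac14\big(\tfrac34-g\big)+\tfrac14\big(\tfrac34-(1-g)\big)=\tfrac18.$$

For each player, averaging over $i$ gives at least $1/16$. Some fixed choice of the $b_i$ attains this bound. ∎

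*Proof of Proposition 5.* Player 1 privately receives a uniform string $t\in\{0,1\}^{2K}$ and secretly chooses a bit. The public draw is a uniform $c\in[2K]$. Player 2 is then shown $t$ with coordinate $c$ erased, and earns $1$ for guessing the chosen bit.

Either player can secure $1/2$ by flipping a coin. So $G$ and every $G_S$ have value $1/2$.

Let Player 1 choose the parity of $t$ on the set of coordinates that appear in $S$. If $c$ appears in $S$, this bit is uniform given Player 2's observation. The strategy is therefore optimal in $G_S$.

If $c$ does not appear in $S$, Player 2 can compute the bit. In $G$ this happens with probability at least $1/2$, so a best response earns at least $3/4$. ∎
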